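# Optimal learning with delayed excitatory and inhibitory synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear neuron with sign-constrained weights can store one analog association for every two synapses, provided the synapses carry independent signals. I remove this proviso for a basic model of temporal processing, in which each of $K$ presynaptic neurons is read at $L$ successive delays. The $N=KL$ inputs are then shifted copies of only $K$ Gaussian signals. I prove that the critical capacity is still exactly $1/2$, for any fraction of excitatory neurons and any continuous positive power spectrum, as soon as $K\gg(\log N)^3$. For a flat spectrum I also obtain the loss and the weight distribution, and show that half of the synapses are silent. Some growth of $K$ is necessary: for fixed $K$, storage fails with non-vanishing probability at every positive load.

## Introduction

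Dale's law gives all synapses of a presynaptic neuron the same sign. Its cost in storage has long been studied with Gardner's method [1,2]. Using replicas, Ingrosso [3] found that a linear perceptron with excitatory (E) and inhibitory (I) weights and a learned bias has capacity $\alpha_c=1/2$, whatever the E-I ratio and the temporal covariance of the inputs. He also found that half of the optimal weights vanish. That capacity calculation takes different synapses to carry independent signals, and joint spatio-temporal correlations are left there as an open direction. Under independence, the value $1/2$ follows rigorously from the counting theorem of Wendel and Cover [4–6].

Independence is lost when a neuron filters its inputs in time, as in adaptive filter models of the cerebellum [7]. If several synapses carry one signal at successive delays, the input matrix consists of Toeplitz blocks, and neither its rows nor its columns are independent.

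The available sharp results do not cover this case. Wendel's theorem needs invariance under a sign change of each single input (see [8] for a recent account). Conic integral geometry [9] applies when the covariance is a product of a spatial and a temporal factor. Universality theorems assume independent entries [10–12] or an independent random sign on each column [13,14]. Restricted isometry estimates for random convolutions [15] do not locate thresholds.

The closest exact result I know is that of Farrell et al. [16]. It reduces inputs forming complete orbits of a group to Cover's theorem, by averaging over the group. A finite delay line is only a short piece of an orbit. Nor is it evident that the threshold should survive: for a classifier trained to predict a bit sequence from a sliding window, simulations give a capacity near $1.7$ instead of $2$ [17].

Here I prove that $\alpha_c=1/2$ for delay lines. The Results section defines the model and gives the capacity, the synaptic distribution, and the breakdown for a bounded number of neurons. The Discussion describes the argument and its limits. All proofs are in Methods.

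## Results

### Learning with delayed inputs

Neuron $k\in\{1,\dots,K\}$ has a sign $s_k=\pm1$ and a rate $x_k(t)=\bar x_k+\sigma_k\xi_k(t)$, with $t\in\mathbb Z$ and $\sigma_k>0$. The signs, means and amplitudes are arbitrary. The $\xi_k$ are independent centered stationary Gaussian processes with a common power spectrum $\lambda(\phi)$. We assume that $\lambda$ is fixed, continuous and strictly positive. This includes the exponential and radial basis covariances of [3], with any time constant.

Each neuron makes $L$ synapses, with delays $l=0,\dots,L-1$, so there are $N=KL$ weights. For an output $y\in\mathbb R^M$ we minimize

$$
E=\frac12\sum_{\mu=1}^M\Big(\sum_{k,l}w_{kl}\,x_k(\mu-l)+b-y_\mu\Big)^2+\frac{N\gamma}2\sum_{k,l}w_{kl}^2 \tag{1}
$$

over $b\in\mathbb R$ and $s_kw_{kl}\ge0$. The output is *storable* if the minimum is zero for $\gamma=0$. Limits are taken with $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$. The case $L=1$ is the stationary model of [3].

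### Critical capacity

**Theorem 1.**

1. *If $\alpha<1/2$ and $K/(\log N)^3\to\infty$, then with probability tending to one every $y\in\mathbb R^M$ is storable.*
2. *If $\alpha>1/2$ and $K\to\infty$, then $\mathbb P(y\text{ is storable})\to0$, uniformly over non-constant $y\in\mathbb R^M$.*

Thus

$$
\alpha_c=\tfrac12\qquad\text{whenever } L=o\big(N/(\log N)^3\big). \tag{2}
$$

The first part covers outputs that depend on the inputs, such as their future values. The second covers every almost surely non-constant output independent of the inputs. The $MN$ entries of the input matrix may be generated by only $O(N\log^4N)$ Gaussian variables.

Neighbouring synapses can have a correlation $\rho$ arbitrarily close to one, and in general such correlations do reduce capacity. Suppose the synapses came in pairs with correlation $\rho$ and a product space-time covariance. Each pair would span a planar cone of statistical dimension $1/2+\arccos(\rho)/\pi$, and [9] would give $\alpha_c=1/4+\arccos(\rho)/(2\pi)$. By Theorem 1, the same correlation costs nothing when it is produced by a delay.

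### Loss and synaptic distribution

For a flat spectrum, the other predictions of [3] also persist. Let $y_\mu=\bar y+\sigma_y\,\delta y_\mu$ be independent of the inputs, with $\sigma_y>0$. Assume that each moment of $\delta y_\mu$ is bounded uniformly in $\mu$ and $N$. Assume also that the empirical mean and mean square of $\delta y$ tend in probability to $0$ and $1$.

**Theorem 2.** *Let $\lambda\equiv1$, $\sigma_k=1$, $\gamma>0$ and $K/(\log N)^3\to\infty$. Define $\Delta>0$ and $\chi$ by*

$$
\frac{\alpha\Delta}{1+\Delta}=\frac12-\gamma\Delta=\frac\chi2 . \tag{3}
$$

*Then $\mathbb E[\min E]/N\to\alpha\sigma_y^2/(2(1+\Delta))$, and the mean fraction of silent synapses tends to $1/2$. At a uniformly chosen synapse, the optimal $\sqrt N\,|w_{kl}|$ converges in law to the positive part of a centered Gaussian of variance $\sigma_y^2\chi^2/(\alpha-\chi^2/2)$.*

Equation (3) is the saddle point equation of [3] for white inputs. It does not involve $L$.

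### Few presynaptic neurons

**Theorem 3.** *Fix $K$ and any $\alpha>0$, and let $L\to\infty$. There are deterministic outputs that fail to be storable with probability bounded away from zero.*

So the first part of Theorem 1 is false at every load unless the number of independent signals grows.

## Discussion

The proof has two stages. First I construct approximate solutions as polynomials in the inputs, indexed by trees. The repeated entries of the matrix change their moments by only $O(1/K)$, uniformly in $L$. Tree expansions of this kind were developed for independent entries in [10,18]. The iteration and its contraction are those of Bolthausen [19] and of approximate message passing.

The second stage passes from approximate to exact statements, and it uses Dale's law. All synapses of a neuron share a sign, so a moving sum over delays preserves the constraints. This is a local form of the group average in [16]. After this smoothing, any obstruction must be concentrated on a few whole neurons. As in [20], such concentrated vectors are treated separately, here with the inequalities of [21,22].

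Some questions remain open. I do not prove the first part of Theorem 1 when $K$ diverges no faster than $(\log N)^3$. The proofs use Gaussian inputs with a spectrum common to all neurons, and Theorem 2 is restricted to a flat spectrum.

## Methods

### Notation and reduction to nearly white inputs

Write $t_+=\max(t,0)$ and $t_-=(-t)_+$, and let $g$ be a standard Gaussian variable. Functions and inequalities act on vectors entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

For integer intervals $I$ and $J$, let $X(I,J)$ have entries $\xi_k(\mu-l)$, with rows $\mu\in I$ and columns $(k,l)$, $l\in J$. Its law depends on the intervals only through their lengths. Put $X=X([1,M],[0,L-1])$. A subscript indicates that $\xi$ is replaced by another process.

The bias absorbs the means, the weights absorb the amplitudes, and $s_k\xi_k$ has the law of $\xi_k$. So we may take $y$ to be storable exactly when $y\in\mathbb R\mathbf 1+X\mathbb R_+^N$.

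Call the inputs *$\delta$-white* if $\xi=\eta+\zeta$, where the $\eta_k(t)$ are i.i.d. standard Gaussians and the $\zeta_k$ are independent stationary Gaussian processes, independent of $\eta$, with spectrum at most $\delta^2$. In law, $\delta\eta$ is the sum of $\zeta$ and an independent centered process. Jensen's inequality therefore gives

$$
\mathbb E\,\Phi(X_\zeta)\le\delta\,\mathbb E\,\Phi(X_\eta)\quad\text{for every seminorm }\Phi. \tag{4}
$$

Also, if $w$ and $u$ are independent of $\zeta$, then

$$
\mathbb E\|X_\zeta w\|^2\le\delta^2M\,\mathbb E\|w\|^2,\qquad 
\mathbb E\|X_\zeta^Tu\|^2\le\delta^2N\,\mathbb E\|u\|^2. \tag{5}
$$

Fix $\delta>0$. By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $p$, of some degree $d$, with $1\le\lambda(\phi)/|p(e^{i\phi})|^2\le1+\delta^2$. Hence $X=FX'$ in law, where $X'$ is $\delta$-white with $M+d$ rows and $F$ is the surjective convolution matrix of $p$. If $X'\mathbb R^N_+$ is the whole space, so is $X\mathbb R_+^N$.

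Choosing instead $1\le\lambda|p|^2\le1+\delta^2$ gives a convolution matrix $F$ for which $FX$ is $\delta$-white with $M-d$ rows. If a non-constant $y$ is storable, then $FXw\in F\,\mathrm{span}(\mathbf 1,y)$ for some nonzero $w\ge0$.

A closed convex cone other than the whole space lies in a half-space. It therefore suffices to study, for $\delta$-white inputs, the events

$$
\mathcal F_1=\{\exists\,u\ne0:\ X^Tu\ge0\},\qquad
\mathcal F_2=\{\exists\,w\ge0,\ w\neq0:\ Xw\in V\},
$$

where $V$ is a deterministic subspace of dimension at most two. We show that $\limsup\mathbb P(\mathcal F_1)$ for $\alpha<1/2$, and $\limsup\mathbb P(\mathcal F_2)$ for $\alpha>1/2$, are arbitrarily small for small $\delta$. The choice of $\delta$ will not be affected by adding a constant to $M$.

### Tree expansion

In this subsection and the next, the inputs are white, $K\to\infty$, and $B=X/\sqrt M$. The vector $y$ is independent of $X$, has uniformly bounded moments of each order, and satisfies $\|y\|^2/M\to1$ in probability.

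Consider a finite tree whose vertices are alternately *synapse* and *time* vertices. A labelling assigns a pair $(k,l)$ to each synapse vertex and a time $\mu$ to each time vertex. The edge between them then carries the variable $\xi_k(\mu-l)$.

Given a pairing of the edges, call a labelling *admissible* if paired edges carry the same variable. The *quotient* is the multigraph obtained by merging the two edges of each pair, together with their endpoints of like type.

**Lemma 1.** *Let the tree have $2n$ edges. If the quotient is a tree, the admissible labellings are exactly the labellings of the quotient. Otherwise there are $O(N^{n+1}/K)$ of them, uniformly in $L$.*

*Proof.* Every labelling of the quotient is admissible. In an admissible labelling, crossing an edge that carries $\xi_k(t)$ changes the label by $(k,l)\mapsto t+l$ or by the inverse map.

Suppose the quotient is a tree. A path between two identified vertices projects to a closed walk. This walk reduces to the empty walk by cancelling consecutive opposite crossings of an edge. The two vertices therefore have the same label.

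Otherwise, let the quotient have $n_s$ synapse vertices and $n_t$ time vertices. It is connected with $n$ edges, so $n_s+n_t\le n$. Identified synapse vertices share the index $k$, which gives $K^{n_s}$ choices. Identified time vertices have labels within $nL$ of each other. Choose $\lfloor\mu/L\rfloor$ for one vertex in each time class, in $O(K^{n_t})$ ways.

Now every time label, every delay and every argument $t=\mu-l$ is confined to $O(L)$ values. The $n$ arguments of the pairs, together with the time or delay of one vertex, determine the labelling. The total is $O(K^{n_s+n_t}L^{n+1})=O(N^{n+1}/K)$. ∎

From now on, $\tau$ denotes a rooted tree in which each time vertex has at most one child. Define a vector $[\tau]$, indexed by the label of the root, by

$$
[\tau]=\sum_{\text{labels of non-root vertices}}\ :\!\prod_{\text{edges }e}B_e\!:\ \prod_{\text{childless time vertices}}y_\mu .
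$$

The colons denote the Wick product [23]. A single synapse vertex gives $\mathbf 1$, and a single time vertex, written $\bullet$, gives $y$. A *branch* is an edge at the root together with everything below it.

Let $P\tau$ be $\tau$ with a new root attached above the old one. Let $\circ$ denote gluing of synapse-rooted trees at their roots. We extend $[\,\cdot\,]$ and $P$ linearly, and $\circ$ bilinearly.

Declare non-isomorphic trees orthogonal and set $|\tau|^2=\#\mathrm{Aut}(\tau)\,\alpha^{-s(\tau)}$, where $s(\tau)$ counts the non-root synapse vertices. Then $P$ multiplies squared norms by $1/\alpha$ on synapse-rooted trees and preserves them on time-rooted trees. Write $z\simeq z'$ if $\mathbb E\|z-z'\|^2=o(N)$.

**Lemma 2.**

(a) *At a uniformly random root label, each $[\tau]$ has bounded moments. For trees with the same root type, $\mathbb E[\tau][\tau']$ tends to the inner product of $\tau$ and $\tau'$.*

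(b) *At a uniformly random synapse, the joint moments of the $[\tau]$ tend to those of the Wick products $:\!\prod_{\mathsf b}g_{\mathsf b}\!:$ over the branches of $\tau$. Here the $g_{\mathsf b}$ are independent centered Gaussians of variance $|\mathsf b|^2$, one for each isomorphism class.*

(c) *For a synapse-rooted $\tau$, we have $B[\tau]\simeq[P\tau]+\alpha^{-1}[\tau']$ if $\tau=P\tau'$, and $B[\tau]\simeq[P\tau]$ otherwise. For a time-rooted $\tau$, the same holds with $B^T$ in place of $B$ and $1$ in place of $\alpha^{-1}$.*

*Proof.* Glue $\tau_1,\dots,\tau_m$ at their roots. By Wick's formula, the averaged moment of $\prod_j[\tau_j]$ is a sum over pairings with no pair inside a single $\tau_j$. A pairing with $n$ pairs contributes a sum over admissible labellings, divided by $M^n$ and by the number of root labels. By Lemma 1, each contribution is bounded, and it is $O(1/K)$ unless the quotient is a tree.

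Suppose the quotient is a tree. The quotient map is injective on the edges of each $\tau_j$, so it embeds $\tau_j$. Each branch of the quotient thus receives exactly two branches, from different factors. Every quotient edge has two preimages, so both branches fill it.

The surviving pairings are therefore the matchings of branches from different factors, together with an isomorphism for each matched pair. Each non-root synapse vertex of the quotient contributes $N/M\to1/\alpha$. Each childless non-root time vertex contributes $\|y\|^2/M$, which tends to one with all its moments. The other non-root time vertices contribute one. This is Wick's formula for the $g_{\mathsf b}$, which proves (b). The case $m=2$ gives the limit in (a), the case $\tau=\tau'=\bullet$ being the assumption on $y$.

For (c), let $e$ be the new edge of $P\tau$. Multiplying a Wick product by $B_e$ gives the term $[P\tau]$, plus one contraction of $e$ with each edge $e'$ of $\tau$. The mean square of a contraction term is a sum over pairings of two copies of $P\tau$, glued at the root. In each copy $e$ is paired with $e'$, and all other pairs join the two copies.

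Suppose such a pairing has a tree quotient. The second copy is connected, contains the root, and avoids the image of the first copy's edge $e$. It therefore stays on the root side of that edge. So do all edges of the first copy other than $e$ and $e'$. Hence the only edge of $\tau$ at its root is $e'$, that is, $\tau=P\tau'$.

All other contraction terms vanish by Lemma 1. The entries within any one row or column of $B$ are independent. So the remaining term equals $(N/M)[\tau']$ for $B$, and $[\tau']$ for $B^T$. ∎

### Approximate solutions

**Lemma 3.** *Let $a\in(-1,1)$, and let $f$ be Lipschitz with*

$$
\mathbb Ef(g)^2=\alpha(1-a^2),\qquad \mathbb Ef'(g)^2<\alpha .
$$

*Put $c=\mathbb Ef'(g)$. For every $\beta>0$ there are functions $h,w\in\mathbb R^N$ and $u\in\mathbb R^M$ of $(X,y)$ such that each of the vectors*

$$
w-f(h),\qquad B^Tu-h-f(h),\qquad Bw+ay-(1+c/\alpha)u \tag{6}
$$

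*has expected squared norm at most $\beta N$ for large $N$. At a uniformly random index, $h$, $w$ and $u$ have bounded moments, $h$ tends in law to $g$, and $u$ has mean square tending to one. Moreover, $\mathbb E\langle u-ay,v\rangle^2=o(N)$ uniformly over deterministic unit vectors $v$.*

*Proof.* Truncate the Hermite expansion of $f$ and rescale it to obtain $f_D=\sum_{j\le D}c_j\mathrm{He}_j$ with $\mathbb Ef_D(g)^2=\alpha(1-a^2)$. As $D\to\infty$, we have $f_D\to f$ in Gaussian $L^2$ and $c_1\to c$. For large $D$, we also have $q:=\mathbb Ef_D'(g)^2/\alpha<1$.

Let $w^0$ be $\sqrt{\alpha(1-a^2)}$ times the single synapse vertex, and define

$$
u^t=a\bullet+Pw^t,\qquad h^{t+1}=Pu^t,\qquad w^{t+1}=\sum_{j\le D}c_j\,(h^{t+1})^{\circ j}.
$$

By induction and Lemma 2(b), $|u^t|=|h^{t+1}|=1$, the $[h^t]$ have jointly Gaussian limits, and $[w^{t}]\simeq f_D([h^{t}])$ for $t\ge1$.

For standard Gaussians $g,g'$ with correlation $\rho$, the bound $1-\rho^j\le j(1-\rho)$ gives

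$$
\mathbb E\big(f_D(g)-f_D(g')\big)^2=2\sum_jc_j^2\,j!\,(1-\rho^j)\le\alpha q\,\mathbb E(g-g')^2 .
$$

Consequently, for $t\ge1$,

$$
|u^{t+1}-u^t|^2=\alpha^{-1}|w^{t+1}-w^t|^2\le q\,|u^t-u^{t-1}|^2,
$$

so these differences tend to zero.

In $w^{t+1}$, only the term $j=1$ consists of trees with exactly one branch. Lemma 2(c) therefore gives

$$
B^T[u^t]\simeq[h^{t+1}]+[w^t],\qquad B[w^{t+1}]\simeq[u^{t+1}]-ay+\frac{c_1}\alpha[u^t].
$$

Take $u=[u^t]$, $h=[h^{t+1}]$ and $w=[w^{t+1}]$, with first $D$ and then $t$ large. This proves the bounds on (6) and the statements about moments and laws.

For the last claim we use the standard bound on the Gaussian divergence [23]. If the $F_j$ are polynomials of degree at most $D'$ in i.i.d. standard Gaussians $g_j$, and $\diamond$ denotes Wick multiplication, then

$$
\mathbb E\Big(\sum_jg_j\diamond F_j\Big)^2\le(D'+1)\sum_j\mathbb EF_j^2 .
$$

Conditionally on $y$, we have

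$$
\langle u-ay,v\rangle=\frac1{\sqrt M}\sum_{k,n}\xi_k(n)\diamond F_{kn},\qquad F_{kn}=\sum_lv_{n+l}\,[w^t]_{kl},
$$

with $v$ extended by zero. Young's inequality gives $\sum_{k,n}F_{kn}^2\le L\|[w^t]\|^2$. The mean square is therefore $O(L)=o(N)$. ∎

### Singular values

We use the following result [21, Theorem 2.10]. Let $Y=A_0+\sum_jg_jA_j$, with self-adjoint $d\times d$ matrices $A_j$ and i.i.d. standard Gaussians $g_j$. Let $Y_{\rm free}=A_0\otimes1+\sum_jA_j\otimes\mathsf s_j$, with free standard semicircular elements $\mathsf s_j$. Put $\sigma^2=\|\sum_{j\ge1}A_j^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within distance

$$
C\big(\sqrt{\sigma\nu}\,(\log d)^{3/4}+\nu t\big) \tag{7}
$$

of the spectrum of $Y_{\rm free}$, where $C$ is universal. (The last term in [21] has a parameter $\sigma_*\le\nu$ in place of $\nu$.)

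**Lemma 4.** *Let the inputs be white, $K/(\log N)^3\to\infty$, $|I|=O(N)$ and $|J|\le L$.*

(a) *$\|X(I,J)\|\le C\sqrt N$, both in expectation and with probability tending to one.*

(b) *Suppose $|I|\le N/2$ and $|J|\ge0.85L$. There is an absolute constant $\theta>0$ such that, with probability tending to one, every matrix $Z$ obtained from $X(I,J)$ by deleting at most $\theta K$ neurons satisfies $\|Z^Tu\|\ge0.1\sqrt N\|u\|$ for all $u$.*

*Proof.* Fix a set of neurons, and let $Z=\sum_jg_jZ_j$ be the corresponding $m\times n$ matrix. Whiteness gives $\sum_jZ_jZ_j^T=nI_m$ and $\sum_jZ_j^TZ_j=mI_n$.

Realize $\mathsf s_j=\ell_j+\ell_j^*$ on Fock space, with $\ell_i^*\ell_j=\delta_{ij}$. Then $Z_{\rm free}^*$ is the sum of $\sum_j Z_j^T\otimes\ell_j$, which is $\sqrt n$ times an isometry, and an operator of norm $\sqrt m$. Hence

$$
(\sqrt n-\sqrt m)_+^2\le Z_{\rm free}Z_{\rm free}^*\le(\sqrt n+\sqrt m)^2 .
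$$

Apply (7) to

$$
Y=\begin{pmatrix}\sqrt N\,I_m&Z\\Z^T&-\sqrt N\,I_n\end{pmatrix}.
$$

By the Schur complement, its positive spectrum is the spectrum of $(N+ZZ^T)^{1/2}$, and likewise for $Y_{\rm free}$. We have $\sigma^2=O(N)$. Each variable occurs at most $2L$ times in $Y$, so $\nu^2\le2L$. The distance (7) is thus at most $o(\sqrt N)+Ct\sqrt{N/K}$. This proves (a).

For (b), take $\theta\le0.05$, so that $\sqrt n-\sqrt m\ge0.19\sqrt N$. With probability at least $1-e^{-c_0K}$, for an absolute $c_0>0$, the distance (7) is at most $0.01\sqrt N$. Since $\sqrt{1+0.19^2}-0.01>\sqrt{1+0.1^2}$, the required bound holds for this $Z$. For small $\theta$ there are at most $e^{c_0K/2}$ sets to delete, and a union bound concludes the proof. ∎

### Approximate certificates

**Lemma 5.** *Let $K\to\infty$ and $\omega>0$. For $\delta$-white inputs with $\delta\le\delta_0(\alpha,\omega)$, the following hold with probability at least $1-\omega$ for large $N$.*

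(a) *If $\alpha<1/2$ and $K/(\log N)^3\to\infty$, there is $w^\circ\ge\mathbf 1$ with $\|Xw^\circ\|\le\omega N$.*

(b) *If $\alpha>1/2$ and $V$ is deterministic of dimension at most two, there is $u^\circ\perp V$ with $\|(\mathbf 1-X^Tu^\circ)_+\|\le\omega\sqrt N$.*

*Proof.* Apply Lemma 3 to $B=X_\eta/\sqrt M$, with $a=0$ and $y=\mathbf 1$.

(a) Take $f(t)=\kappa+2\alpha t_-$. Then $c=-\alpha$ and $\mathbb Ef'(g)^2=2\alpha^2<\alpha$. At $\kappa=0$ we also have $\mathbb Ef(g)^2=2\alpha^2<\alpha$, so some $\kappa>0$ gives $\mathbb Ef(g)^2=\alpha$.

Set $w^\circ=f(h)/\kappa\ge\mathbf 1$. Then

$$
\kappa\|Xw^\circ\|\le\sqrt M\,\|Bw\|+\|X_\eta\|\,\|w-f(h)\|+\|X_\zeta f(h)\|.
$$

By (5), (6), Lemma 4(a) and Markov's inequality, the claim holds for small $\beta$ and $\delta$.

(b) Take $f(t)=(\kappa-t)_+$, where $\kappa>0$ solves Gardner's equation $\mathbb E(\kappa-g)_+^2=\alpha$ [1]. This solution exists because $\alpha>1/2$. Integration by parts gives $\mathbb Ef'(g)^2=\alpha-\kappa\,\mathbb Ef(g)<\alpha$.

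Let $\Pi_V$ be the orthogonal projection onto $V$, and set $u^\circ=(u-\Pi_Vu)/(\kappa\sqrt M)$. Since $h+f(h)\ge\kappa$,

$$
\|(\mathbf 1-X^Tu^\circ)_+\|\le\frac{\|B^Tu-h-f(h)\|+\|B^T\Pi_Vu\|}{\kappa}+\|X_\zeta^Tu^\circ\| .
$$

For each vector $v$ of an orthonormal basis of $V$, we have $\mathbb E\langle u,v\rangle^2=o(N)$ and $\mathbb E\|B^Tv\|^2=N/M$. So $\|B^T\Pi_Vu\|=o(\sqrt N)$ in probability. The other two terms are controlled by (6), (5) and Markov's inequality. ∎

### Storage below capacity

Let $\alpha<1/2$. Fix $0<\varepsilon\le0.05$ with $\alpha/(1-\varepsilon)<1/2$, and put $H=\lfloor\varepsilon L\rfloor+1$. It suffices to argue along subsequences on which $(H-1)/L$ converges. Define

$$
I=[2-H,M],\qquad J_1=[0,L-H],\qquad J_2=[H-1,L-2H+1].
$$

Then $|I|/N\to\alpha$, $|J_1|\ge(1-\varepsilon)L$ and $|J_2|\ge0.85L$. In particular, the load $|I|/(K|J_1|)$ of $X(I,J_1)$ has a limit below $1/2$.

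Take $\omega<0.05\,\theta\varepsilon$ and $\delta$ small. By Lemmas 4 and 5(a) and by (4), the following two statements hold with probability at least $1-\omega-O(\delta)-o(1)$.

- There is $w^\circ\ge\mathbf 1$ with $\|X(I,J_1)w^\circ\|\le\omega N$.
- Every $Z$ obtained from $X(I,J_2)$ by deleting at most $\theta K$ neurons satisfies $\|Z^Tv\|\ge0.05\sqrt N\|v\|$ for all $v$.

We show that they exclude $\mathcal F_1$. Suppose $u\ne0$ and

$$
z_k(l):=\sum_\mu u_\mu\xi_k(\mu-l)\ge0\qquad\text{for all }k\text{ and }0\le l<L.
$$

Extend $u$ by zero and put $\tilde u_\mu=\sum_{j=0}^{H-1}u_{\mu+j}$. This vector is nonzero and supported on $I$. Moreover,

$$
\tilde z_k(l):=\sum_\mu\tilde u_\mu\xi_k(\mu-l)=\sum_{j=0}^{H-1}z_k(l+j)\ge0\qquad(l\in J_1).
$$

Let $a_k=\sum_{l\in J_1}\tilde z_k(l)$. The first statement gives

$$
\sum_ka_k\le\langle X(I,J_1)w^\circ,\tilde u\rangle\le\omega N\|\tilde u\|. \tag{8}
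$$

Each $z_k(n)$ with $H-1\le n\le L-H$ occurs $H$ times in $a_k$. For $l\in J_2$, the sum $\tilde z_k(l)$ involves only such terms. Hence $0\le\tilde z_k(l)\le a_k/H$ on $J_2$.

By (8), at most $\theta K$ neurons have $a_k>\omega L\|\tilde u\|/\theta$. Delete them. Since $H\ge\varepsilon L$, all remaining entries with $l\in J_2$ are at most $\omega\|\tilde u\|/(\theta\varepsilon)$. Thus

$$
\|Z^T\tilde u\|\le\frac{\omega}{\theta\varepsilon}\sqrt N\,\|\tilde u\|<0.05\sqrt N\,\|\tilde u\|,
$$

which contradicts the second statement. As $\omega$ and $\delta$ can be arbitrarily small, the first part of Theorem 1 follows. ∎

### Failure above capacity

Let $\alpha>1/2$. Fix $0<\varepsilon<1$ with $\alpha/(1+\varepsilon)>1/2$. Define $H$ and pass to a subsequence as before. Put $I=[H,M]$ and $J=[0,L+H-2]$. The load of $X(I,J)$ has a limit above $1/2$.

For $w\in\mathbb R_+^N$, extended by zero, define $\tilde w_{kl}=\sum_{j=0}^{H-1}w_{k,l-j}$ for $l\in J$. Then

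$$
(X(I,J)\tilde w)_\mu=\sum_{j=0}^{H-1}(Xw)_{\mu-j}\qquad(\mu\in I).
$$

So $Xw\in V$ implies $X(I,J)\tilde w\in\tilde V$, for a deterministic subspace $\tilde V$ of dimension at most two.

By Lemma 5(b), applied with $\omega/2$, there is with probability at least $1-\omega$ a vector $u^\circ\perp\tilde V$ with $\|(\mathbf 1-X(I,J)^Tu^\circ)_+\|\le\omega\sqrt N$. Any $w$ as in $\mathcal F_2$ then satisfies

$$
0=\langle X(I,J)^Tu^\circ,\tilde w\rangle\ge\|\tilde w\|_1-\omega\sqrt N\,\|\tilde w\| .
$$

After normalization, $\tilde w$ therefore lies in the deterministic compact set

$$
T=\{\tilde w:\ w\ge0,\ \|\tilde w\|=1,\ \|\tilde w\|_1\le\omega\sqrt N\}.
$$

If $T$ is empty we are done. Otherwise we bound its Gaussian width $W=\mathbb E\max_{\tilde w\in T}\sum_{k,l} g_{kl}\tilde w_{kl}$, where the $g_{kl}$ are i.i.d. standard Gaussians. Write $\tilde w_k$ for the weights of neuron $k$, and put

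$$
d_k=\frac{\|\tilde w_k\|_1}{\sqrt H}=\sqrt H\,\|w_k\|_1,\qquad 
R_k=\frac1{\sqrt H}\max_{0\le n<L}\Big|\sum_{j=0}^{H-1}g_{k,n+j}\Big| .
$$

Doob's inequality gives $\mathbb ER_k^4\le C/\varepsilon^2$. On $T$ we have $\|d\|_1\le\omega\sqrt{K/\varepsilon}$ and $\|d\|_2\le\sqrt{2/\varepsilon}$. Hölder's inequality gives

$$
\sum_{k,l} g_{kl}\tilde w_{kl}\le\sum_kd_kR_k\le\|R\|_4\,\|d\|_1^{1/2}\|d\|_2^{1/2}.
$$

Therefore

$$
W\le C\varepsilon^{-1}\sqrt{\omega K}. \tag{9}
$$

Keep $m=\lfloor|I|/|J|\rfloor$ rows of $X(I,J)$, spaced $|J|$ apart. For large $N$ we have $m\ge K/2$. These rows use disjoint time windows. They form a matrix $G_\eta+G_\zeta$ in which $G_\eta$ has i.i.d. standard entries.

Let $Q$ be a deterministic $(m-2)\times m$ matrix with orthonormal rows that annihilates the restriction of $\tilde V$ to these times. Our vector $\tilde w\in T$ satisfies

$$
QG_\eta\tilde w=-QG_\zeta\tilde w. \tag{10}
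$$

Gordon's inequalities [22] state that, for a standard Gaussian matrix $G$ with $m$ rows and a compact set $T$ of unit vectors with width $W$,

$$
\mathbb E\min_{t\in T}\|Gt\|\ge\sqrt{m-1}-W,\qquad \mathbb E\max_{t\in T}\|Gt\|\le\sqrt m+W .
$$

By (9), $W\le\sqrt m/2$ for small $\omega$. The minimum is a 1-Lipschitz function of $G$, so its variance is at most one. Since $QG_\eta$ is standard Gaussian, $\min_T\|QG_\eta t\|>\sqrt m/4$ with probability tending to one.

By (4) and Markov's inequality, $\max_T\|G_\zeta t\|\le\sqrt m/4$ with probability at least $1-6\delta$. These two bounds exclude (10). Hence $\limsup\mathbb P(\mathcal F_2)\le\omega+6\delta$. The sequence of subspaces $V$ was arbitrary, so the second part of Theorem 1 follows. ∎

### Loss and silent synapses

By shifting the bias and rescaling, take $\bar y=0$ and $\sigma_y=1$. Absorb the signs, multiply the weights by $\sqrt M$, and let $\Pi$ project onto $\mathbf 1^\perp$. After optimizing the bias, (1) becomes

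$$
E(v)=\frac12\|\Pi(Bv-y)\|^2+\frac{N\gamma}{2M}\|v\|^2,\qquad v\ge0 .
$$

By (3), $0<\chi<\min(1,2\alpha)$, and

$$
1-\frac\chi{2\alpha}=\frac1{1+\Delta},\qquad \frac{\gamma\chi}\alpha=\frac{1-\chi}{1+\Delta}. \tag{11}
$$

Put $r=\sqrt{1-\chi^2/(2\alpha)}$. Apply Lemma 3 with $f(t)=\chi t_-$ and $a=-r$, so that $c=-\chi/2$.

Work on the event $\|B\|\le C$ of Lemma 4. Its complement is negligible in the expectations below, by the moment bounds and because $\min E\le\|y\|^2/2$. Write $z\approx z'$ if $\|z-z'\|^2$ has expectation $O(\beta N)$ on this event for large $N$, with a constant independent of $\beta$.

Define

$$
v^\circ=\frac{\chi h_-}{r},\qquad p^\circ=\frac{h_+}{r(1+\Delta)} .
$$

The last claim of Lemma 3 and the vanishing empirical mean of $y$ give $\Pi u\simeq u$. So (6) and (11) yield

$$
\Pi(Bv^\circ-y)\approx\frac u{r(1+\Delta)},\qquad 
\nabla E(v^\circ)\approx\frac{h+\chi h_-+(1-\chi)h_-}{r(1+\Delta)}=p^\circ .
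$$

The vectors $v^\circ$ and $p^\circ$ are nonnegative with disjoint supports. So are the minimizer $v^*$ and its gradient $p^*=\nabla E(v^*)$. Hence $\langle p^*-p^\circ,v^*-v^\circ\rangle\le0$, and strong convexity gives

$$
\|v^*-v^\circ\|\le\frac M{N\gamma}\,\|\nabla E(v^\circ)-p^\circ\| .
$$

It follows that $v^*\approx v^\circ$ and $p^*\approx p^\circ$. Letting $\beta\to0$ gives the law of $\sqrt N|w_{kl}|=\sqrt{N/M}\,v^*_{kl}$. Together with (11), it also gives

$$
\frac{\mathbb E[\min E]}N\to\frac{\alpha}{2r^2(1+\Delta)^2}+\frac{\gamma\chi^2}{4\alpha r^2}=\frac\alpha{2(1+\Delta)} .
$$

Finally, fix $t>0$. An active synapse $i$ with $h_i>t$ has $p_i^*=0$, while $p_i^\circ$ exceeds a constant times $t$. A silent synapse with $h_i<-t$ has $v_i^*=0$, while $v_i^\circ$ exceeds a constant times $t$. Both kinds have mean fraction $O(\beta/t^2)$ in the limit. The synapses with $|h_i|\le t$ have limiting mean fraction $O(t)$. Letting $\beta\to0$ and then $t\to0$, the mean silent fraction tends to $\mathbb P(g>0)=1/2$. This proves Theorem 2. ∎

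### Bounded number of neurons

Let $m=\lfloor M/2\rfloor$. Let $u$ equal $1$ on $[1,m]$, $-1$ on $[m+1,2m]$, and zero elsewhere. Define partial sums by $S_k(0)=0$ and $S_k(t)-S_k(t-1)=\xi_k(t)$. Then

$$
(X^Tu)_{kl}=2S_k(m-l)-S_k(-l)-S_k(2m-l),
$$

and $m/L\to a:=\alpha K/2$.

After linear interpolation, $S_k(Lt)/\sqrt{\lambda(0)L}$ converges in law on compact intervals to a two-sided Brownian motion $\mathcal W$. Indeed, the covariances converge by Fejér's theorem. Tightness follows from $\mathbb E(S_k(t)-S_k(s))^4\le3(\max\lambda)^2(t-s)^2$.

Consider the paths satisfying

$$
2\mathcal W(a-s)-\mathcal W(-s)-\mathcal W(2a-s)>0\qquad\text{for all }s\in[0,1].
$$

They form an open set that contains $\mathcal W(t)=-t^2$, so this set has Wiener measure $q>0$. The neurons are independent, and therefore $\liminf\mathbb P(X^Tu>0)\ge q^K$.

Since $u\perp\mathbf 1$, on this event every storable output satisfies $\langle u,y\rangle\ge0$. In particular, $y=-u$ is not storable. This proves Theorem 3. ∎
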